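# A short proof of the Kuhn–Tucker theorem for super efficiency in set-valued optimisation

Claude

*Autonomous unpublished manuscript*

Xu and Zhu proved that a super efficient element of a constrained set-valued optimisation problem in locally convex spaces has Kuhn–Tucker multipliers, with the multiplier of the objective interior to the dual cone. They assume a bounded base for the ordering cone, near cone-subconvexlikeness and the Slater condition. A short, self-contained proof is given under the same assumptions. The point supplied by the Slater condition is itself strictly separated from a closed convex set, and the resulting inequality yields the multipliers together with their uniform positivity on the base. The accompanying sufficient conditions and Lagrange conditions are then recovered.

## 1. Introduction

A multiplier rule is informative only when the multiplier of the objective does not degenerate. For super efficiency with respect to a cone with a bounded base, the appropriate requirement is that this multiplier be bounded below by a positive constant on the base.

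Super efficiency is due to Borwein and Zhuang [1], who also gave a multiplier theorem for convex problems [2]. Zheng [3] carried the notion over to locally convex spaces. For set-valued maps, Rong and Wu [4] treated the cone-convexlike case and Mehra [5] the nearly convexlike case. Using the near subconvexlikeness of Yang, Li and Wang [6], Xu and Zhu [7, Theorem 3.1] obtained the Kuhn–Tucker theorem that is the subject of this note. Related results were given by Xia and Qiu [8].

The proof in [7] has three stages. It first separates two convex sets to obtain a nonzero pair of functionals. It then uses the Slater condition to show that the first functional is nonzero. Finally it improves "nonzero" to "uniformly positive on the base". The first two stages are the customary passage from Fritz John to Kuhn–Tucker conditions, and they also appear in recent accounts of convex problems, such as [9, Lemma 3.3] and [10, Section 3.2].

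Here the three stages are replaced by one. We add the base to the cone generated by the problem and observe that the Slater condition provides a point of the cone lying outside the closure of the sum. Any functional strictly separating that point from the sum is automatically nonnegative on the cone and uniformly positive on the base.

Section 2 fixes notation and proves two elementary lemmas, of which only the first is needed for the main theorem. Section 3 contains that theorem and its converse. Section 4 deduces the Lagrange conditions of [7].

The theorems are those of [7], and strict separation of a point from a convex set is familiar from Farkas' lemma and from the scalarisation of unconstrained problems. The contribution of this note is the choice of the point and the set, which we have not met in earlier treatments of this problem. Apart from basic properties of neighbourhoods, the separation theorem is the only result used without proof.

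## 2. Basic concepts and related results

All spaces are real. Let $X$ be a linear topological space, and let $Y$ and $Z$ be locally convex spaces ordered by closed convex pointed cones $C$ and $D$. The dual cones $C^*\subset Y^*$ and $D^*\subset Z^*$ consist of the continuous linear functionals that are nonnegative on $C$ and on $D$. For a set $M$, put $\operatorname{cone}M=\{\lambda m:\lambda\geqslant0,\ m\in M\}$. A *base* of $C$ is a nonempty convex set $B$ with $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. The interior $\operatorname{int}C^*$ refers to the strong topology of $Y^*$, that of uniform convergence on bounded sets.

We use the following form of the Hahn–Banach theorem [11, Theorem 3.4(b)].

**Separation theorem.** *If $Q$ is a nonempty closed convex subset of a locally convex space and $a\notin Q$, then some continuous linear functional $\ell$ satisfies $\ell(a)<\inf\ell(Q)$.*

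**Definition 2.1.** (See [3].) Let $y_0\in M\subset Y$. We call $y_0$ *super efficient* in $M$, and write $y_0\in SE(M,C)$, when every neighbourhood $V$ of $0$ admits a neighbourhood $U$ of $0$ with
$$\operatorname{cl}\bigl(\operatorname{cone}(M-y_0)\bigr)\cap(U-C)\subset V.$$

Let $F:X\to2^Y$ and $G:X\to2^Z$ have nonempty values, as is tacit in [7]. The problem under study is
$$\min F(x)\quad\text{subject to}\quad x\in A:=\{x\in X:G(x)\cap(-D)\neq\emptyset\}.\tag{SP}$$
We write $F(A)=\bigcup_{x\in A}F(x)$. The infimum of a family of sets of real numbers means the infimum of its union.

**Definition 2.2.** (See [6].) Given $y_0\in Y$, the map $(F-y_0,G)$ is *nearly $C\times D$-subconvexlike* on $X$ when the cone
$$P=\operatorname{cone}\bigcup_{x\in X}\bigl(F(x)-y_0+C\bigr)\times\bigl(G(x)+D\bigr)$$
has convex closure in $Y\times Z$.

**Definition 2.3.** A *super efficient element* of (SP) is a pair $(x_0,y_0)$ with $x_0\in A$ and $y_0\in F(x_0)\cap SE(F(A),C)$. For an unconstrained problem, $A$ is replaced by $X$.

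The next two lemmas are a form of the known agreement between super efficiency and Henig efficiency for cones with a bounded base [1, 3]. For the last assertion of Lemma 2.2, see also [12].

**Lemma 2.1.** *If $B$ is a base of $C$ and $y_0\in SE(M,C)$, then some open neighbourhood $U$ of $0$ is disjoint from $\operatorname{cone}(M-y_0)+C+B$.*

**Proof.** Choose a balanced neighbourhood $V$ of $0$ such that $V-V$ misses $B$. By convexity, each point of $C+B$ is $\mu b$ with $\mu\geqslant1$ and $b\in B$, so $V-V$ also misses $C+B$. Take an open $U\subset V$ as in Definition 2.1. Suppose $u=w+c+b\in U$, with $w\in\operatorname{cone}(M-y_0)$, $c\in C$ and $b\in B$. Then $w\in U-C$, so $w\in V$ and $c+b=u-w\in V-V$, a contradiction. ∎

**Lemma 2.2.** *Let $B$ be a bounded base of $C$ and let $y_0\in M$. If some neighbourhood of $0$ is disjoint from $\operatorname{cone}(M-y_0)+C+B$, then $y_0\in SE(M,C)$. This applies whenever some $s^*\in\operatorname{int}C^*$ attains its minimum over $M$ at $y_0$.*

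**Proof.** Let $W$ be such a neighbourhood, taken open and balanced. Being open, $W$ misses $\operatorname{cl}(\operatorname{cone}(M-y_0))+B$. Given a neighbourhood $V$ of $0$, choose a balanced neighbourhood $V_1$ of $0$ with $V_1+V_1\subset V$, and $r>0$ with $rB\subset V_1$. Put $U=V_1\cap rW$.

Let $w=u-\lambda b\in\operatorname{cl}(\operatorname{cone}(M-y_0))$, where $u\in U$, $\lambda\geqslant0$ and $b\in B$. If $\lambda\geqslant r$, then $w/\lambda+b=u/\lambda\in W$, which is impossible. Hence $\lambda<r$ and $w\in V_1+V_1\subset V$.

For the last assertion, separate $0$ from $\operatorname{cl}B$ to get $f\in Y^*$ with $f\geqslant1$ on $B$. For small $\varepsilon>0$ we have $s^*-\varepsilon f\in C^*$, so $s^*\geqslant\varepsilon$ on $B$. The neighbourhood $\{y:s^*(y)<\varepsilon\}$ therefore misses $\operatorname{cone}(M-y_0)+C+B$. ∎

## 3. Kuhn–Tucker optimality conditions

**Theorem 3.1.** ([7, Theorem 3.1].) *Let $(x_0,y_0)$ be a super efficient element of* (SP), *and assume that*

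(a) *$C$ has a bounded base $B$;*

(b) *$(F-y_0,G)$ is nearly $C\times D$-subconvexlike on $X$;*

(c) *$G(\bar x)\cap(-\operatorname{int}D)\neq\emptyset$ for some $\bar x\in X$ (the Slater condition).*

*Then there are $s^*\in\operatorname{int}C^*$ and $k^*\in D^*$ with*
$$\inf_{x\in X}\bigl(s^*(F(x))+k^*(G(x))\bigr)=s^*(y_0)\tag{1}$$
*and*
$$\inf k^*(G(x_0))=0.\tag{2}$$

**Proof.** With $P$ as in Definition 2.2, put
$$Q=\operatorname{cl}\bigl(P+(B\times\{0\})\bigr).$$
Replacing $P$ by $\operatorname{cl}P$ does not change $Q$, so $Q$ is convex by (b).

*A point of $P$ outside $Q$.* Take $U$ from Lemma 2.1 with $M=F(A)$. A point of $P$ has the form $\lambda(y-y_0+c,\,z+d)$, where $\lambda\geqslant0$, $y\in F(x)$, $z\in G(x)$, $c\in C$ and $d\in D$. If its second coordinate lies in $-D$, then $\lambda=0$ or $x\in A$, so its first coordinate lies in $\operatorname{cone}(F(A)-y_0)+C$. Hence the open set $U\times(-\operatorname{int}D)$ misses $P+(B\times\{0\})$, and therefore misses $Q$.

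Pick $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-\operatorname{int}D)$. For small $t>0$, the point $a=t(\bar y-y_0,\bar z)$ of $P$ lies in this open set. Thus $a\in P\setminus Q$.

*Separation.* Strictly separate $a$ from $Q$ by a functional $\ell(y,z)=s^*(y)+k^*(z)$. Since $a\in P$,
$$\ell(a)<\inf\ell(Q)=\inf\ell(P)+\inf s^*(B)\leqslant\ell(a)+\inf s^*(B).\tag{3}$$
So $\delta:=\inf s^*(B)>0$. Moreover $\ell$ is bounded below on the cone $P$, and hence nonnegative there. In particular,
$$s^*(y)+k^*(z+d)\geqslant s^*(y_0)\qquad(x\in X,\ y\in F(x),\ z\in G(x),\ d\in D).\tag{4}$$

*Conclusion.* As $B$ is bounded, $\{g\in Y^*:\sup_B|g-s^*|<\delta\}$ is a neighbourhood of $s^*$. Its members are positive on $B$, so $s^*\in\operatorname{int}C^*$.

Pick $z_0\in G(x_0)\cap(-D)$. With $x=x_0$ and $y=y_0$, (4) says that $k^*\geqslant0$ on $G(x_0)+D$. This set contains both $G(x_0)$ and $z_0+(-z_0+D)=D$. Hence $k^*\in D^*$, $k^*(z_0)=0$, and (2) holds. Finally, (4) with $d=0$ is an equality at $(x_0,y_0,z_0)$, which gives (1). ∎

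**Remark 3.1.** Inequality (3) replaces two parts of the proof in [7]:

- the argument by contradiction that $s^*\neq0$, with the lemma on strict positivity over $\operatorname{int}D$ on which it rests [7, Lemma 3.1];
- the limiting and absorption arguments that lead from $s^*\neq0$ to $\inf s^*(B)>0$.

Quoting a theorem of the alternative for a dilation of $C$ would leave both tasks to be done, since such a theorem returns only a nonzero pair $(s^*,k^*)$ of positive functionals. The proof above also does without the identity $SE(M,C)=SE(M+C,C)$ quoted in [7, Lemma 2.1], and without the approximation of points of $D$ by nets in $\operatorname{int}D$. Of the description of $\operatorname{int}C^*$ in [13, Proposition 2.1(h)], only one inclusion is needed, and it was checked in the proof.

**Remark 3.2.** Boundedness of $B$ was used only to pass from $\delta>0$ to $s^*\in\operatorname{int}C^*$. For an arbitrary base $B$, with the other hypotheses unchanged, the same proof gives $s^*\in C^*$ and $k^*\in D^*$ satisfying (1), (2) and $\inf s^*(B)>0$.

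**Theorem 3.2.** ([7, Theorem 3.2].) *Let $C$ have a bounded base, and let $x_0\in A$ and $y_0\in F(x_0)$. If* (1) *holds for some $s^*\in\operatorname{int}C^*$ and $k^*\in D^*$, then $(x_0,y_0)$ is a super efficient element of* (SP).

**Proof.** Given $x\in A$ and $y\in F(x)$, choose $z\in G(x)\cap(-D)$. Then $s^*(y)\geqslant s^*(y)+k^*(z)\geqslant s^*(y_0)$. Apply Lemma 2.2 with $M=F(A)$. ∎

Together, the two theorems give a characterisation.

**Corollary 3.1.** *Let $x_0\in A$ and $y_0\in F(x_0)$, and assume* (a)–(c). *The pair $(x_0,y_0)$ is a super efficient element of* (SP) *exactly when* (1) *holds for some $s^*\in\operatorname{int}C^*$ and $k^*\in D^*$.*

## 4. Lagrange optimality conditions

Let $L^+(Z,Y)$ be the set of continuous linear maps $T:Z\to Y$ with $T(D)\subset C$. Each such $T$ defines an unconstrained problem
$$\min_{x\in X}\ \psi_T(x),\qquad\psi_T(x)=F(x)+T(G(x)).\tag{UP}$$
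The rank-one operator in the next proof is the one used in [7].

**Theorem 4.1.** ([7, Theorem 4.1].) *Under the hypotheses of Theorem 3.1, there is $T\in L^+(Z,Y)$ for which $T(G(x_0)\cap(-D))=\{0\}$ and $(x_0,y_0)$ is a super efficient element of* (UP).

**Proof.** Take $s^*$ and $k^*$ from the proof of Theorem 3.1, fix $b\in B$, and put $T(z)=k^*(z)\,b/s^*(b)$. Then $T\in L^+(Z,Y)$ and $s^*\circ T=k^*$. By (2) and $k^*\in D^*$, the map $T$ vanishes on the nonempty set $G(x_0)\cap(-D)$, so $y_0\in\psi_T(x_0)$. By (1), $s^*$ attains its minimum over $\psi_T(X)$ at $y_0$. Apply Lemma 2.2. ∎

**Theorem 4.2.** (Compare [7, Theorem 4.2].) *Let $C$ have a bounded base $B$, and let $x_0\in A$ and $y_0\in F(x_0)$. If $(x_0,y_0)$ is a super efficient element of* (UP) *for some $T\in L^+(Z,Y)$, then it is a super efficient element of* (SP).

**Proof.** For $x\in A$, the set $T(G(x))$ meets $-C$. Thus $F(A)\subset\psi_T(X)+C$, and
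$$\operatorname{cone}(F(A)-y_0)+C+B\subset\operatorname{cone}(\psi_T(X)-y_0)+C+B.$$
By Lemma 2.1, some neighbourhood of $0$ misses the right-hand side. Lemma 2.2 now gives $y_0\in SE(F(A),C)$. ∎

The additional assumption $0\in T(G(x_0))$ made in [7, Theorem 4.2] was not needed. Combining Theorems 4.1 and 4.2 gives the second characterisation of [7].

**Corollary 4.1.** *Let $x_0\in A$ and $y_0\in F(x_0)$, and assume* (a)–(c). *The pair $(x_0,y_0)$ is a super efficient element of* (SP) *exactly when it is a super efficient element of* (UP) *for some $T\in L^+(Z,Y)$ with $0\in T(G(x_0))$.*
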